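# How Long Does SOLAR Take to Learn One Query?

Claude

*Autonomous unpublished manuscript*

## Abstract

Pairwise online rankers display a list and then train on its document pairs. We ask how often such a ranker must see the *same* query, with complete and correct feedback, before it ranks that query correctly. Suppose the query has $P$ pairs and a linear model orders them with constant margin. The first-order algorithm SOLAR-I then displays a number of imperfect lists that is bounded independently of $P$. We prove that the second-order algorithm SOLAR-II, with parameter $\gamma\ge P$, displays $\gamma\,2^{\Theta(P)}$ imperfect lists in the worst case. We also determine its worst-case cumulative MAP and NDCG, up to constant factors, on queries with one relevant document. The lower bound holds for every order of the pairs. Under random shuffling or independent sampling it holds for every $\gamma\ge1$. The bounds on misordered pairs also apply to the classifier AROW.

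## 1 Introduction

Online learning to rank improves a model after each query without retraining. Wang, Wan, Zhang and Hoi [11] proposed two pairwise algorithms for this task. SOLAR-I uses passive-aggressive updates, and SOLAR-II also maintains a covariance matrix. SOLAR-II was usually the better of the two in their experiments. They give cumulative MAP and NDCG bounds for both, and interpret these as showing that neither is much worse than the best fixed model.

Their bound for SOLAR-II, however, involves quantities produced by the run itself, including the number of updates on correctly ordered pairs. It therefore leaves a basic question open. *If users keep issuing one perfectly rankable query, how soon do they see the right list?* In this setting there is no noise, no drift and no need to generalize, and every pair is presented equally often.

The contributions of this paper are as follows.

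(i) For $\gamma\ge P$ and constant margin, we show that SOLAR-II misorders $O(P/\log(1+qP/\gamma))$ pairs after $q$ repetitions.

(ii) We construct a query with one relevant document that matches this bound, whatever the order of the pairs.

(iii) We deduce tight bounds on cumulative MAP and NDCG. Over polynomially many repetitions, the worst-case MAP is of the same order as that of a random ranking.

(iv) For every fixed $\gamma\ge1$, we obtain average loss $\Omega(1/\log Q)$ on $Q$ independent queries with constant margin. The loss of SOLAR-I on the same queries is $O(1/Q)$.

Section 2 discusses earlier work and Section 3 sets up the problem. Section 4 states the bounds, Section 5 gives the hard query, and Section 6 concludes. The two main proofs are in the appendices.

## 2 Related Work

### 2.1 Learning to Rank

Chaudhuri and Tewari [4] give a Perceptron-like ranker whose total NDCG and AP loss on separable data depends only on the normalized margin, together with a matching lower bound. Our queries are therefore easy for a suitable learner. Learning one fixed ranking has also been studied with projection methods [8] and from counterexamples [1]. None of these works analyzes the covariance update of SOLAR-II.

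### 2.2 Online Learning

SOLAR-I applies PA-II [5] to feature differences, and SOLAR-II applies AROW [6]. The mistake bound of [6] and its refinements [9, 10] depend on the updates that AROW makes on correctly classified examples. The second-order Perceptron [3] makes no such updates. The concern that AROW's covariance can shrink too far goes back at least to Orabona and Crammer [9], whose algorithm NAROW limits the shrinkage. We know of no earlier tight rate, or superpolynomial lower bound on the number of passes, for AROW on a fixed data set with constant margin.

Repeated SOLAR-II resembles the incremental Gauss–Newton method [2]. Gürbüzbalaban, Ozdaglar and Parrilo [7] prove polynomial rates for incremental gradient and Newton methods under strong convexity, which fails here. From this literature we borrow the view of a pass as a gradient step with an error term. It is also well known that prescribed steps of size $1/q$ can be slow [7, Example 3.6]. That does not settle our question, because SOLAR-II shrinks its steps only on pairs that currently violate the margin.

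## 3 SOLAR on a Repeated Query

### 3.1 Problem Formulation

Each training pair is represented by a vector $z$, the features of the preferred document minus those of the other. A query is a multiset $z_1,\dots,z_P$ of such vectors. It is **$\kappa$-separable** if all $\|z_i\|\le1$ and some $u$ with $\|u\|\le\kappa$ satisfies $u\cdot z_i\ge1$ for all $i$. Necessarily $\kappa\ge1$.

In each round the learner displays the list sorted by its current model $w$. It then processes all $P$ pairs once, in an order that may change between rounds. A pair is *misordered* if $w\cdot z\le0$, and a list with a misordered pair is *imperfect*. The number of misordered pairs is at most
$$F(w)=\sum_{i=1}^P(1-w\cdot z_i)_+^2 .$$

A **single-answer query** has one relevant document and $P$ irrelevant ones. Every multiset arises in this way: give the relevant document the features $0$ and the others the features $-z_i$. If the relevant document has rank $r$, the list has AP $1/r$ and NDCG $1/\log_2(1+r)$. As in [11], cumulative MAP and NDCG are averages over the $Q$ displayed lists.

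### 3.2 First-order SOLAR Algorithm

Both algorithms start from $w=0$. Write $\ell=(1-w\cdot z)_+$ for the loss on the incoming pair. SOLAR-I sets $w\leftarrow w+\lambda z$, where $\lambda=\ell/(\|z\|^2+\frac1{2C})$ and $C>0$ is its parameter.

The analysis in [11] measures losses at the intermediate models within a round. The usual potential argument [5] also controls the displayed model, which gives our baseline.

**Proposition 1.** *On any sequence of queries that are $\kappa$-separable by a common $u$, SOLAR-I displays at most $2\kappa^2(1+\frac1{2C})$ imperfect lists.*

*Proof.* An update decreases $\|w-2u\|^2$ by at least $2\lambda(1+\ell)-\lambda^2\|z\|^2\ge2\lambda$. Hence all the $\lambda$'s sum to at most $2\kappa^2$.

Suppose a pair is misordered at the start of a round, and the earlier $\lambda$'s of that round sum to $\mu$. At its turn, $(1+\frac1{2C})\lambda\ge\ell\ge1-\mu$. So the $\lambda$'s of that round sum to at least $(1+\frac1{2C})^{-1}$. ∎

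### 3.3 Second-order SOLAR Algorithm

SOLAR-II starts with $\Sigma=I$. When $\ell>0$, it sets
$$w\leftarrow w+\frac{\ell\,\Sigma z}{\gamma+z^\top\Sigma z},\qquad \Sigma\leftarrow\Sigma-\frac{\Sigma zz^\top\Sigma}{\gamma+z^\top\Sigma z}.$$
When $\ell=0$, nothing changes. This is the convention of AROW and of the analysis in [11, Theorem 3], although Proposition 2 of [11] does not state the condition on $\Sigma$.

Put $A=\gamma\Sigma^{-1}$. By the Sherman–Morrison formula, an update is $A\leftarrow A+zz^\top$ followed by $w\leftarrow w+\ell A^{-1}z$. This gives the standard least-squares description.

**Proposition 2.** *Let $n_z$ be the number of updates made so far on the vector $z$. Then $w$ minimizes $\gamma\|w\|^2+\sum_z n_z(1-w\cdot z)^2$, so that*
$$\gamma w=\sum_z n_z(1-w\cdot z)\,z. \tag{1}$$
*Moreover, $w^\top Aw\le\sum_z n_z$.*

*Proof.* We have $A=\gamma I+\sum n_zzz^\top$, and each update adds $z$ to $Aw$. Thus $Aw=\sum n_zz$, which is (1). By Cauchy–Schwarz, $w^\top Aw=\sum n_z\,w\cdot z\le(\sum n_z)^{1/2}(w^\top Aw)^{1/2}$. ∎

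## 4 Theoretical Analysis

We first bound the pairwise loss, and then convert the bounds into IR measures.

**Theorem 1.** *Run SOLAR-II on a $\kappa$-separable query with $P$ pairs, in arbitrary orders. Let $F_q$ be the value of $F$ after $q\ge1$ rounds.*

*(a) If $\gamma\ge P$, then, with an absolute implied constant,*
$$F_q=O\!\left(\frac{\kappa^2P}{\ln(1+qP/\gamma)}\right).$$

*(b) For every $\gamma\ge1$, we have $F_q\le P\,e^{8P/\gamma}\,(1+qP/\gamma)^{-4/(9\kappa^2P)}$.*

Appendix A gives the proof. The condition $\gamma\ge P$ is natural for single-answer queries: the online experiments of [11] use $\gamma=10^4$ with lists of up to about a thousand documents.

Theorem 1 shows that the query is eventually learned. Our main result shows that the logarithmic rate in (a) cannot be improved.

**Theorem 2.** *There are absolute constants $b$ and $\kappa_0$ with the following property. Let $\gamma\ge1$, and let $k,P$ be integers with $1\le k\le P/b$. There is a $\kappa_0$-separable single-answer query with $P$ irrelevant documents such that, after any number $s$ of processed pairs with*
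$$b\gamma\le s\le\gamma\,2^{P/(bk)},$$
*SOLAR-II scores $k$ fixed irrelevant documents at least $1/2$ above the relevant one. This holds simultaneously for all such $s$:*

*(i) for every choice of orders, if $\gamma\ge P$;*

*(ii) with probability at least $0.9$, if each round's order is uniformly random;*

*(iii) with probability at least $0.9$, if the pairs are instead drawn independently and uniformly.*

The query is given in Section 5 and analyzed in Appendix B. Together, the two theorems determine the worst-case IR measures.

**Theorem 3.** *Fix $\kappa\ge\kappa_0$, and let $\gamma\ge P$ with $P$ sufficiently large. Consider the worst case over $\kappa$-separable single-answer queries with $P$ irrelevant documents, under any rule for ordering the pairs.*

*(a) SOLAR-II displays $\gamma\,2^{\Theta(P)}$ imperfect lists.*

*(b) Over $Q\ge\gamma$ rounds, with $\Lambda=\log_2(2QP/\gamma)$,*
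$$\mathrm{MAP}=\Theta\big(\min\{1,\Lambda/P\}\big),\qquad \mathrm{NDCG}=\Theta\!\left(\frac1{\log(2+P/\Lambda)}\right).$$

*The implied constants depend only on $\kappa$.*

*Proof.* (a) By Theorem 1(a), $F_q<1$ once $\ln(1+qP/\gamma)$ exceeds a constant multiple of $\kappa^2P$. The lower bound is Theorem 2(i) with $k=1$.

(b) By Theorem 1(a), the relevant document has rank $1+O(P/\Lambda)$ in the last half of the rounds. This bounds both measures from below.

For the converse, let $k=\lfloor P/(b\Lambda)\rfloor$. If $k=0$, it suffices that both measures are at most $1$. Otherwise $\gamma2^{P/(bk)}\ge QP$. By Theorem 2(i), the rank then exceeds $k$ in all but the first $1+b\gamma/P$ rounds. These rounds form an $O(1/P)$ fraction of the total. Hence $\mathrm{MAP}\le1/(k+1)+O(1/P)$ and $\mathrm{NDCG}\le1/\log_2(k+2)+O(1/P)$. ∎

A uniformly random ranking has expected AP $\Theta((\log P)/P)$. So for $\gamma\le Q\le\gamma P^{O(1)}$, the worst-case MAP of SOLAR-II is within a constant factor of guessing. Short lists do not remove the difficulty.

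**Corollary 4.** *Fix $\gamma\ge1$. For every sufficiently large $Q$ there is a distribution on two-document queries, $\kappa_0$-separable by a common $u$, with the following property. On $Q$ independent draws, SOLAR-II has $1-\mathrm{MAP}=\Omega(1/\log Q)$ with probability at least $0.8$.*

*Proof.* Use Theorem 2(iii) with $k=1$ and $P=\lceil b\log_2Q\rceil$, treating each pair as a query. By Chebyshev's inequality, with probability tending to $1$ the misordered pair is drawn at least $Q/(2P)$ times after the first $\lceil b\gamma\rceil$ rounds. Each such draw has AP $1/2$. ∎

## 5 The Hard Query

Let $B$ be a large absolute constant and put $b=B^{11}$. Multiplying all features by $B^4$ and $\gamma$ by $B^8$ leaves all scores unchanged. We may therefore use the parameter $\Gamma=B^8\gamma$ and vectors of norm at most $B^4$. Set
$$N=P/k\ge B^{11},\qquad L=N/B^5,\qquad K=\lfloor N/B^{10}\rfloor-1 .$$
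Let $L_1=B$ and $L_j=L$ for $j\ge2$. For $1\le j\le K$, set
$$t_j=\Gamma NB^{j-4},\qquad \eta_j=\sqrt{\Gamma/(L_jt_j)} .$$
Note that $L\ge B^6$, $t_1=B^2\Gamma L$, $L_j\eta_j\le1$ and $\sum_j1/L_j\le2/B$.

Take orthonormal vectors $\mathbf a,\mathbf h,\mathbf x,\mathbf y,\mathbf v_1,\dots,\mathbf v_K$, and define
$$\mathbf d_1=2\mathbf x-2\mathbf a-3\mathbf y/L,\qquad \mathbf d_j=6(-1)^j\mathbf y/L\quad(j\ge2).$$

**Table 1:** The pairs of the hard query, with $u=3\mathbf a+\mathbf h+3\mathbf x$.

| Type | Vector $z$ | Copies | $u\cdot z$ |
|---|---|---|---|
| $a$ | $\mathbf a$ | about $P/4$ | 3 |
| $h$ | $\mathbf h$ | about $P/4$ | 1 |
| $+$ and $-$ | $\mathbf x\pm\mathbf y/L$ | about $P/4$ each | 3 |
| hard pair $c$ | $2\mathbf a-\mathbf x-2\mathbf h+\sum_j\eta_j\mathbf v_j$ | $k$ | 1 |
| switch $j$ | $2\mathbf h+L_j(\mathbf d_j-\eta_j\mathbf v_j)$ | $k$ each | 2 |

The hard pair and the switches are the *rare* types. Each has frequency $1/N$, and their total frequency is at most $B^{-10}$. The four *common* types share the remaining copies as evenly as possible, so each has frequency at least $1/5$. All vectors have norm at most $4B$. After rescaling, the query is $\kappa_0$-separable with $\kappa_0=\sqrt{19}\,B^4$.

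The idea is as follows. By Proposition 2, past updates on the common pairs hold $w$ near $\mathbf a+\mathbf h+\mathbf x$, where the hard pair is misordered. Ordinarily the hard pair would push some common pair past its margin for good. The count of that pair would stop growing, and the hard pair would eventually outweigh it.

The switches prevent this. After about $t_j$ arrivals of the hard pair, the small feature $\mathbf v_j$ has gained enough weight to make switch $j$ violate its margin. From then on, the switch in effect adds $\mathbf d_j$ to the hard pair. After $J\ge1$ switches, the hard pair acts like $2z_\sigma-z_{-\sigma}-2\mathbf h$, where $\sigma=(-1)^J$. The types $+$ and $-$ are thus pushed below their margins in turn, and both counts keep growing. Each switch multiplies the delay by $B$.

## 6 Conclusions and Future Work

SOLAR-II can need exponentially many repetitions to learn a query on which SOLAR-I displays only a bounded number of imperfect lists. For $\gamma\ge P$ and a fixed small margin, our upper and lower bounds match. These are worst-case results with large constants, and they do not contradict the benchmark findings of [11].

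Three questions remain open: (i) the exact exponent for fixed $\gamma$, where the number of imperfect lists lies between $2^{\Omega(P)}$ and $2^{O(P^2)}$; (ii) the answer in fixed dimension, since our query uses $\Theta(P/k)$ features of geometrically decreasing size; and (iii) the exact dependence on $\kappa$.

## Appendix A: Proof of Theorem 1

**One round.** Consider round $q$, and number the pairs in the order of processing. Let $w_i$ be the model before pair $i$, and put $w=w_1$ and $w'=w_{P+1}$. Let $H_i$ be $A^{-1}$ after pair $i$, with $H_0$ its value at the start of the round. Define
$$\ell_i=(1-w_i\cdot z_i)_+,\qquad G=\sum_i\ell_i^2,\qquad g=\sum_i\ell_iz_i,$$
$$\xi_i=z_i^\top(H_0-H_P)z_i,\qquad \xi=\sum_i\xi_i .$$
Every round uses the same vectors, so the values of $\xi$ telescope:
$$\sum_{\text{rounds}}\xi\le P/\gamma. \tag{2}$$

We have $w_{j+1}-w_j=\ell_jH_jz_j$. When $\ell_j>0$, the Sherman–Morrison formula gives $H_{j-1}-H_j\succeq H_jz_jz_j^\top H_j$. By Cauchy–Schwarz, for $m\le n$,
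$$|z_i\cdot(w_n-w_m)|^2\le\xi_i\sum_{m\le j<n}\ell_j^2\le\xi_iG. \tag{3}$$

The function $(1-\cdot)_+^2$ is convex and has a 2-Lipschitz derivative. Expanding the $i$-th term of $F$ at $w_i$ and using (3),
$$F(w')\le G-2\sum_i\ell_iz_i\cdot(w'-w_i)+\xi G,\qquad F(w)\ge G-2\sum_i\ell_iz_i\cdot(w-w_i).$$
Thus $F(w')-F(w)\le-2g\cdot(w'-w)+\xi G$.

Write $\|g\|_*^2=g^\top H_0g$. Since $0\preceq H_0-H_i\preceq H_0-H_P\preceq H_0$,
$$g\cdot(w'-w)=\|g\|_*^2-\sum_i\ell_i\,g^\top(H_0-H_i)z_i\ge\|g\|_*^2-\|g\|_*\sqrt{\xi G}.$$
Therefore
$$F(w')\le F(w)-\|g\|_*^2+2\xi G. \tag{4}$$

**The descent term.** Put $\tau_q=\gamma+(q-1)P$. At the start of the round, $\|u\|_A\le\kappa\sqrt{\tau_q}$. By Proposition 2, also $\|u-w\|_A\le2\kappa\sqrt{\tau_q}$. Separability and (3) give
$$g\cdot u\ge\sqrt G,\qquad g\cdot(u-w)\ge\sum_i\ell_i(1-w\cdot z_i)\ge(1-\sqrt\xi)\,G .$$
Write $F=F(w)$ and $F'=F(w')$. By (3), $|\sqrt F-\sqrt G|\le\sqrt{\xi G}$.

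If $\xi\le1/4$, then $4F/9\le G\le4F$. Applying Cauchy–Schwarz to the two inner products above, (4) yields
$$F'\le(1+8\xi)F-\frac{\max\{4F/9,\;F^2/81\}}{\kappa^2\tau_q}. \tag{5}$$

For any $\xi$, (3) gives $\ell_i^2\le2(1-w\cdot z_i)_+^2+2\xi_i\sum_{j<i}\ell_j^2$. By induction on $i$, $G\le2e^{2\xi}F$. Then (4) gives $F'\le(1+4\xi e^{2\xi})F\le e^{6\xi}F$. In particular,
$$F'\le e^{8\xi-1/2}F\qquad\text{if }\xi>1/4. \tag{6}$$

**Summation.** Since $\kappa^2\tau_q\ge1$, inequalities (5) and (6) show that every round satisfies
$$F'\le F\exp\!\big(8\xi-4/(9\kappa^2\tau_q)\big).$$
Part (b) follows from (2), $F(0)=P$ and $\sum_{j\le q}1/\tau_j\ge P^{-1}\ln(1+qP/\gamma)$.

Now let $\gamma\ge P$. By (b), $F\le e^8P\le e^8\tau_q$ in every round. With $\delta=e^{-8}/2$, inequalities (5) and (6) therefore give $F'\le F\exp\big(8\xi-\delta F/(\kappa^2\tau_q)\big)$. Once $F$ is zero it stays zero. Until then,
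$$\frac1{F'}\ge e^{-8\xi}\Big(\frac1F+\frac{\delta}{\kappa^2\tau_q}\Big).$$
Iterating and using (2), we get $1/F_q\ge e^{-8}\delta\,\ln(1+qP/\gamma)/(\kappa^2P)$. This proves (a). ∎

## Appendix B: Proof of Theorem 2

All implied constants in this appendix are absolute and independent of $B$, which is chosen last. Time $s$ is a real number and refers to the state after $\lfloor s\rfloor$ pairs. Thus pair number $n$ meets the state that holds at times just below $n$. We also use the rescaled time $t=s/N$. Put
$$s_0=B^3\Gamma=b\gamma,\qquad \nu=\Gamma/B^5,\qquad t'=\Gamma/100,\qquad t''=\Gamma L/B^3 .$$

### B.1 Regular streams

Call a stream of pairs *regular* if it satisfies two conditions.

- **(R1)** At most $\nu$ rare pairs arrive by time $s_0$.
- **(R2)** A type of frequency $p$ has arrived between $0.9ps$ and $1.1ps$ times by time $s$, for every $s$ from its threshold on. The threshold is $s_0$ for common types, $Nt'$ for the hard pair, and $Nt_1$ for switches.

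If $s/2$ is at least the threshold, (R2) gives at least $ps/3$ arrivals in $(s/2,s]$.

In case (i), each arrival count is within $pP$ of $ps$, and every threshold exceeds $10P$. At most $B^{-10}(s_0+P)\le\nu$ rare pairs arrive by time $s_0$. So the stream is regular.

In cases (ii) and (iii), Markov's inequality shows that (R1) fails with probability at most $B^{-2}$. Each arrival count is binomial, or a constant plus a hypergeometric variable. It has mean $p\lfloor s\rfloor$ and variance at most $ps$. By Chebyshev's inequality, it is within $ps/30$ of $ps$ except with probability $O(1/(ps))$.

Apply this at the times $1.05^i\tau$, $i\ge0$, where $\tau$ is the threshold of the type. Counts are monotone, so (R2) holds for that type except with probability $O(1/(p\tau))$. The total failure probability is $O(B^{-2}+1/\Gamma+K/t_1)$, which is less than $0.1$.

From now on we fix a regular stream, and the argument is deterministic.

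### B.2 The normal equations

Let $a,h,x,y$ be the coordinates of $w$ along $\mathbf a,\mathbf h,\mathbf x,\mathbf y$, and let $v_j=\eta_j\,w\cdot\mathbf v_j$. For a type $i$, let $n_i$ be its number of updates, $r_i=1-w\cdot z_i$ its residual, and $f_i=n_ir_i$. The type is *active* if $r_i>0$. An arrival causes an update exactly when its type is active.

Abbreviate $f=f_c$. For each switch, put $\varphi_j=L_jf_j$ and $\psi_j=f-\varphi_j$. The coordinates of (1) read
$$f_a=\Gamma a-2\psi_1,\qquad f_h=\Gamma h+2f-2\sum_j\varphi_j/L_j,\qquad L_jt_jv_j=\psi_j, \tag{7}$$
$$f_++f_-=U,\qquad f_+-f_-=\Gamma Ly-S, \tag{8}$$
where
$$U=\Gamma x+f-2\varphi_1,\qquad S=-3\varphi_1+6\sum_{j\ge2}(-1)^j\varphi_j .$$

Let $\theta_j=2h-1+L_j\,w\cdot\mathbf d_j$. Then $r_j=L_jv_j-\theta_j=\psi_j/t_j-\theta_j$. Substituting $\psi_j=f-n_jL_jr_j$ gives
$$r_j=\frac{f-t_j\theta_j}{t_j+n_jL_j},\qquad \frac{\psi_j}{t_j}=\frac{f+n_jL_j\theta_j}{t_j+n_jL_j}. \tag{9}$$

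We will prove that, for $s_0\le s\le Nt_K/8$,
$$|a-1|,\ |h-1|,\ |x-1|,\ |y|\le B^{-2},\qquad |r_c-2|\le\tfrac12. \tag{I}$$
This implies the theorem, because (I) gives $w\cdot z_c\le-1/2$, and $Nt_K/8\ge\gamma2^{K+2}\ge\gamma2^{N/b}$.

### B.3 The initial phase

Let $s\le s_0$. At the point $\mathbf a+\mathbf h+\mathbf x$, the objective of Proposition 2 is at most $3\Gamma+4\nu\le4\Gamma$. Hence $\|w\|\le2$. The rare types therefore contribute a vector of norm $O(\nu B^2)=O(\Gamma B^{-3})$ to (1). So, up to errors $O(\Gamma B^{-3})$,
$$f_a=\Gamma a,\qquad f_h=\Gamma h,\qquad f_++f_-=\Gamma x,\qquad (f_+-f_-)/L=\Gamma y. \tag{10}$$

If $r_a\le0$, then $f_a\le0$ and $a\ge1$, contradicting (10). The same argument applies to $h$. If $r_+\le0$ or $r_-\le0$, then $x\ge1-2/L$ and both residuals are at most $4/L$. This gives $f_++f_-\le4s_0/L=O(\Gamma B^{-3})$, again contradicting (10).

Thus all common types stay active. At time $s_0$ each has $n_i\ge s_0/6$ and $0<f_i<3\Gamma$, so its residual is $O(B^{-3})$. By (10), $y=O(B^{-3})$. Also $|\sum_jv_j|\le2(\sum_j\eta_j^2)^{1/2}=O(B^{-3})$. Since
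$$r_c=1-2a+x+2h-\sum_jv_j, \tag{11}$$
(I) holds at time $s_0$.

### B.4 The induction step

Assume (I) from time $s_0$ up to the present. We show that, at all these times,
$$|a-1|,\ |h-1|,\ |x-1|,\ |y|=O(B^{-3}),\qquad |r_c-2|=O(1/B), \tag{12}$$
and that every residual is at most $12$. Since $A\succeq\Gamma I$, the next pair then moves $w$ by at most $48B/\Gamma\le48B^{-7}$. For large $B$ this preserves (I) and completes the induction.

By (I), every $\theta_j$ lies in $[1/2,2]$, and the hard pair is active. Regularity then gives
$$0\le f\le3t'\quad(t\le t'),\qquad t\le f\le3t\quad(t\ge t'). \tag{13}$$

**The switches.** By (9) and (13), switch $j$ is inactive for $t\le t_j/8$ and active for $t>2t_j$. In the first range, $-2\le r_j<0$ and $n_j$ keeps the value it had at time $s_0$. By (R1),
$$\sum_{j:\ t\le t_j/8}|\varphi_j|/L_j\le2\nu, \tag{14}$$
and each $\varphi_j$ in this sum is nonpositive.

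Next we claim that, for every $j$,
$$0\le\psi_j\le12t_j. \tag{15}$$
By (9), $\psi_j/t_j$ is a weighted mean of $f/t_j$ and $\theta_j$. This proves nonnegativity, and also the upper bound when $t\le4t_j$. When $t>4t_j$, the switch was active throughout $(t/2,t]$. So $n_j\ge t/3$, and $\psi_j/t_j\le9/L_j+2$.

It follows that $r_j\le12$ and $0\le v_j\le12/L_j$. By (11), $r_c=2+O(1/B)$. The other residuals are below $12$ by (I).

Let $J$ be the number of indices $j$ with $t>t_j/8$. For $j\le J$, (15) gives $\varphi_j=f+O(t_j)=O(t)$.

**The coordinate $h$.** We have $\varphi_j\le f$ and $\sum_j1/L_j<1$, so (7) gives $f_h>0$. Type $h$ has therefore always been active, and $n_h\ge s/6$. By (7) and (13)–(15), $f_h=O(\Gamma+t)$. Hence $|h-1|=O(\Gamma/s+1/N)=O(B^{-3})$.

**The coordinate $a$.** For $t\le t'$, we have $0\le\psi_1\le3t'+2\nu B\le\Gamma/10$. So $0<f_a\le2\Gamma$, type $a$ stays active, and $|a-1|=O(\Gamma/s)=O(B^{-3})$.

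For $t>t'$, we still have $n_a\ge Nt'/6$, while $f_a=O(t_1)$ by (7) and (15). Hence $|a-1|=O(t_1/(N\Gamma))=O(B^{-3})$.

**The coordinates $x$ and $y$.** Put $n=n_++n_-$, $m=\min(n_+,n_-)$ and $\rho=(n_+-n_-)/n$. Substituting $r_\pm=1-x\mp y/L$ into (8) gives
$$1-x=\frac Un+\frac{\rho y}L,\qquad\Big(\Gamma L+\frac{n(1-\rho^2)}L\Big)y=\rho U+S .$$
Since $n(1-\rho^2)=4n_+n_-/n\ge m$,
$$|x-1|\le\frac{|U|}m+\frac{|y|}L,\qquad |y|\le\frac{|U|+|S|}{\Gamma L+m/L}. \tag{16}$$

If $J=0$, then (13) and (14) give
$$\Gamma/2+f\le U=O(\Gamma+t),\qquad |S|\le12\nu L<t''/2. \tag{17}$$
If $J\ge1$, use (14), (15) and the identity $-3+6\sum_{j=2}^J(-1)^j=3(-1)^J$. They give
$$U=-f+O(t_J),\qquad S=3(-1)^Jf+O(t_J). \tag{18}$$

To bound $m$ from below, we identify three periods of activity.

1. *Both types are active while $s\le\Gamma L$.* Here $J=0$ and $n\le\Gamma L$. So $r_\pm\ge U/n-2|y|/L\ge(1/2-2B^{-2})/L>0$.

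2. *Both types are active while $t''/2\le t\le t_1/8$.* Here $U>|S|$ by (13) and (17). Suppose $r_\sigma\le0$ for a sign $\sigma$. Since $U>0$, we have $r_{-\sigma}>0$, and hence $\sigma y>0$. Then (8) gives $2f_\sigma=U+\sigma\Gamma Ly-\sigma S>0$, a contradiction.

3. *For $j\ge2$, type $\sigma=(-1)^j$ is active while $t_j/16<t\le t_j/8$.* Here $J=j-1$ and $\Gamma L|y|\le t_1$. By (8) and (18), $2f_\sigma=2f+O(t_J)$. This is positive because $f\ge Bt_J/16$.

Suppose first that $t<t''$. By period 1, $m\ge\min(s,\Gamma L)/6$. Then (16) and (17) give
$$|y|=O\Big(\frac{t''}{\Gamma L}\Big)=O(B^{-3}),\qquad |x-1|=O\Big(\frac{\Gamma+t}{\min(s,\Gamma L)}+\frac1L\Big)=O(B^{-3}).$$

Suppose now that $t\ge t''$. We claim that $m\ge Nt/(15B^2)$.

If $J=0$, both types were active throughout $(t/2,t]$, so $m\ge Nt/15$. If $J\ge1$, the windows $(t_j/16,t_j/8]$ with $j\le J$ are complete. Window $j$ gave at least $Nt_j/120$ updates to type $(-1)^j$, and window 1 did so for both types. Both counts are therefore at least $Nt_J/(120B)$. Since $t\le Bt_J/8$, the claim follows.

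In this range $|U|+|S|=O(t)$, by (17) and (18). So (16) gives
$$|y|=O(B^2L/N)=O(B^{-3}),\qquad |x-1|=O(B^2/N+1/L)=O(B^{-3}).$$
This establishes (12), and with it the theorem. ∎
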